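# The k-hop Collaborate Game Model: Exact Approximation Threshold for Three or More Hops and Edge Probabilities at Least p

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the k-hop Collaborate Game of Guo and Wu, a company invites users of a social network one at a time, and each user who accepts attracts participants up to $k$ hops away. Adaptive greedy is a $(1-1/e)$-approximation when $k\le1$ or all edge probabilities equal $1$. We determine how far this guarantee extends. If every edge probability is at least $p$, adaptive greedy achieves the ratio $1-\exp(-p^{k-1})$, and this is its exact worst-case ratio for every $k\ge2$. Our main result is a matching lower bound for all efficient policies. For every fixed $k\ge3$, rational $p\in(0,1]$ and revenue vector, no polynomial-time policy achieves a larger constant unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The lower bound holds when all users accept their invitations and, separately, when all edges have probability exactly $p$. Both bounds extend to policies with $\beta\ge1$ times the budget, for which the threshold is $1-\exp(-\beta p^{k-1})$.

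## I. Introduction

Online social networks allow a company to reach many customers through a few well-chosen ones. Domingos and Richardson [1] studied this form of marketing, and Kempe et al. [2] formulated it as Influence Maximization. Guo and Wu [3] introduced a variant for activities of limited range, such as multiplayer games. An initiator attracts users within $k$ hops, and the revenue from a participant decreases with the distance to the nearest initiator. The company sees the outcome of each invitation before sending the next. The resulting problem is adaptive Revenue Maximization under the k-hop Collaborate Game (A-RMKCG).

Guo and Wu proved that A-RMKCG is NP-hard and not adaptive submodular. Their greedy policy, Adaptive-Invitation, nevertheless achieves $1-1/e$ in two cases: $k\le1$, and all edge probabilities equal to $1$. They remarked that the objective approaches adaptive submodularity as $k$ decreases or the probabilities approach $1$, and they asked for a bound outside the two cases.

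We make their remark exact. When all edge probabilities are at least $p$, the deciding quantity is
$$\gamma=p^{k-1},$$
which equals $1$ when $k=1$ or $p=1$. Our results are the following.

1. For fixed $k\ge3$, rational $p$ and any fixed revenue vector, no polynomial-time policy has ratio $1-e^{-\gamma}+\eta$ for a constant $\eta>0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even if all users accept, and also if all edges have the same probability (Theorem 1).
2. Adaptive-Invitation has ratio $1-e^{-\gamma}$ for every $k\ge1$, whatever the network size, acceptance probabilities and revenue vector (Theorem 2). Theorems 1 and 2 also match when the policy is given extra invitations.
3. Without any complexity assumption, this analysis of Adaptive-Invitation is tight for every $k\ge2$ (Theorem 3).

For instance, the experiments in [3] include $k=3$ with all edge probabilities $1/2$. Over arbitrary networks and acceptance probabilities, the threshold for this setting is $1-e^{-1/4}\approx0.221$.

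**Organization:** Sec. II discusses earlier work and Sec. III fixes the model. Sec. IV recalls the algorithm. Sec. V proves the lower bound and the matching guarantee, and Sec. VI concludes.

## II. Related Work

Golovin and Krause [5] proved the ratio $1-1/e$ for adaptive monotone, adaptive submodular objectives. Fujii and Sakaue [6] extended it to $1-e^{-\gamma}$ for objectives with adaptive submodularity ratio $\gamma$. Other adaptive diffusion problems without adaptive submodularity arise from myopic feedback [7] and deadlines [8]. The closest work to ours is the sequel [4] of Guo and Wu. It gives a data-dependent ratio $1-e^{-1/\delta}$ for the present problem, where $\delta$ bounds the growth of marginal gains. Its general estimate $\delta=(R_0+(n-1)R_1)/(R_0-R_1)$ grows linearly with the number $n$ of users. The recursion in our Theorem 2 is the one in [4]–[6]. What we add to it is the sharp bound $p^{1-k}$ on the growth of gains.

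As for lower bounds, Feige [9] proved that $1-1/e$ is optimal for Maximum Coverage. Harshaw et al. [10] showed that $1-e^{-\gamma}$ is optimal for $\gamma$-weakly submodular set functions given by a value oracle. That result does not apply to an explicitly given network with independent edges. Our reduction uses Feige's set system and the standard list decoding of Label Cover, as in Min-Rep [11]. The idea of spending some seeds to obtain better candidates for the others appears in adaptive seeding [12]. We use a second Label Cover instance to control what a policy can learn about the network.

## III. Problem and Preliminaries

### A. Collaborate Game

The network is an undirected graph $G=(V,E)$ with $n$ users. Edge $e$ is *live* with probability $p_e$ and *dead* otherwise. User $u$ accepts an invitation with probability $\theta_u$. All these events are independent. The revenue vector consists of integers $R_0\ge\dots\ge R_k\ge1$, and we put $R_j=0$ for $k<j\le\infty$. Let $d$ denote distance along live edges. A set $I$ of initiators earns
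$$f(I)=\sum_{v}R_{d(I,v)}=\sum_v\sum_{j=0}^k(R_j-R_{j+1})\,\mathbf 1[d(I,v)\le j].\tag{1}$$

An initiator *reaches* the users within live distance $k$ and *exposes* those within live distance $k-1$. Exposed users invite their friends, so the company observes every edge incident with them. A refused invitation reveals only the refusal.

A *history* $\psi$ records the answers and edges observed during a sequence of invitations. Let $I_\psi$ be its set of initiators. We use three immediate facts.

- Given $\psi$, all unobserved variables keep their independent prior distributions.
- For $j\le k$, the history determines whether $d(I_\psi,v)\le j$.
- Both ends of an observed live edge have been reached.

### B. Problem Definition

**Problem 1 (A-RMKCG [3]).** Given the network, its parameters and a budget $b\ge1$, adaptively invite at most $b$ distinct users so as to maximize the expected revenue.

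We write $\mathrm{OPT}(b)$ for the optimum. An instance is *$p$-bounded* if $p_e\ge p>0$ for every edge. Throughout, $k\ge1$ and $\gamma=p^{k-1}$. We consider two subclasses of the $p$-bounded instances.

- **Class I:** $\theta_u=1$ for all $u$, and $p_e\in\{p,1\}$ for all $e$.
- **Class II:** $p_e=p$ for all $e$, and $\theta_u\in\{0,1\}$ for all $u$.

### C. Label Cover

A Label Cover instance consists of a biregular bipartite graph $(A,B,F)$, label sets $\Sigma_A,\Sigma_B$, and a map $\sigma_{vw}:\Sigma_A\to\Sigma_B$ for each edge $vw$. A labeling $\lambda$ satisfies $vw$ if $\sigma_{vw}(\lambda(v))=\lambda(w)$. The *value* is the largest fraction of edges satisfied by one labeling.

We use the PCP theorem [13] with parallel repetition [14], in the following regular form (see [9]). *For every $\delta>0$, there is a polynomial-time map from 3-CNF formulas to Label Cover instances whose degrees and label sets are bounded in terms of $\delta$. Satisfiable formulas are mapped to value $1$, and unsatisfiable formulas to value at most $\delta$.*

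For $P\subseteq A\times\Sigma_A$ and $w\in B$, let
$$P_v=\{a:(v,a)\in P\},\qquad P_{vw}=\sigma_{vw}(P_v),\qquad \operatorname{agr}_P(w)=\max_{c\in\Sigma_B}\Pr_{v}[c\in P_{vw}],$$
where the probability is over a uniform neighbor $v$ of $w$.

## IV. Algorithm

### A. Adaptive-Invitation Algorithm

For a user $u$ not yet invited, the conditional expected marginal revenue is
$$\Delta(u|\psi)=\theta_u\,\mathbb E[f(I_\psi\cup\{u\})-f(I_\psi)\mid\psi].$$
Adaptive-Invitation [3] repeatedly invites a user maximizing $\Delta(u|\psi)$ and updates $\psi$. It places no value on information, which matters in the following example.

**Example 1.** Let $k=3$. Take a path $x_0x_1x_2$ whose edges have probability $p$. Using edges of probability $1$, attach $M$ leaves to $x_2$, and join a user $s$ to $x_1$ by a path of length two. Everyone accepts. Inviting $x_0$ earns $\gamma MR_3$ from the leaves in expectation. Inviting $s$ reaches no leaf, but it exposes $x_1$. The company then knows whether $x_0$ will earn $MR_3$ or nothing from the leaves.

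### B. Gain Computation

Given that $u$ accepts, its revenue increment lies in $[0,nR_0]$ and can be sampled in polynomial time. Let $\theta_{\max}=\max_u\theta_u$. For a fixed revenue vector, averaging $\mathrm{poly}(n,1/\eta)$ samples per user selects a user whose gain is, in expectation, within
$$\zeta=\eta\,\theta_{\max}/n\le\eta\,\mathrm{OPT}(b)/n\tag{2}$$
of the maximum. Our guarantee concerns exact or sampled gains. We make no claim about the simplified computation in [3, Algorithm 2].

## V. Theoretical Analysis

### A. Hardness

**Theorem 1.** *Fix $k\ge3$, a revenue vector, rationals $p\in(0,1]$ and $\beta\ge1$, and $\eta\in(0,1)$. For each of Classes I and II, there is a polynomial-time map from 3-CNF formulas to instances with a budget $b$ and a number $W\ge1$ such that:*

- *if the formula is satisfiable, then $\mathrm{OPT}(b)\ge(1-\eta)W$;*
- *otherwise, $\mathrm{OPT}(\lceil\beta b\rceil)\le(1-e^{-\beta\gamma}+\eta)W$.*

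*Consequently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time policy with $\lceil\beta b\rceil$ invitations earns expected revenue at least $(1-e^{-\beta\gamma}+\eta)\mathrm{OPT}(b)$ on every instance of the class.*

The reduction represents each set of a coverage instance by many candidate initiators, which lead to its elements through paths as in Example 1. For a satisfiable formula, a few invitations identify candidates whose paths are all live. For an unsatisfiable formula, even the whole budget reveals little. Only about a $\gamma$ fraction of the paths then work, and their coverage overlaps as if the sets were random.

We prepare three lemmas. The first is standard. The second is Feige's construction [9], which we include because we need its size bounds and its soundness for every budget. Fix $\varepsilon\in(0,1/2)$ and define the increasing concave function
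$$H(x)=1-e^{-x}+\varepsilon.$$

**Lemma 1.** *If a Label Cover instance has value at most $\delta$ and $|P|\le K|A|$, then the average of $\operatorname{agr}_P$ over $B$ is at most $2\sqrt{K\delta}$.*

*Proof.* Call the average $\alpha$. Give each $w$ a label attaining $\operatorname{agr}_P(w)$. Give each $v$ a uniform label from $P_v$, or any label if $P_v$ is empty. For $t>0$, at most a $K/t$ fraction of the edges have $|P_v|>t$. Hence $\delta\ge(\alpha-K/t)/t$. Take $t=\sqrt{K/\delta}$. ∎

**Lemma 2.** *There are a constant $C=C(\varepsilon)$ and a polynomial-time map from formulas to a universe $U$, an indexed family $\mathcal S$ of subsets and an integer $q$ with the following properties.*

1. *We have $q\le|U|\le Cq$ and $q\le|\mathcal S|\le Cq$. Each set has at most $|U|/q$ elements, and each element lies in at most $C$ sets.*
2. *If the formula is satisfiable, some $q$ sets cover $U$.*
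3. *Otherwise, for every $j$, any $j$ sets cover at most $H(j/q)|U|$ elements.*

*Proof.* Take Label Cover with soundness $\delta$ and an integer $T\ge2$, both chosen below. Put $q=|A|$. The elements are the tuples $(w,v_1,\dots,v_T,z)$, where $w\in B$, the $v_i$ are neighbors of $w$ with repetition allowed, and $z:\Sigma_B\to\{1,\dots,T\}$. For each $(v,a)\in A\times\Sigma_A$ there is one set. It contains a tuple if $v_i=v$ and $z(\sigma_{vw}(a))=i$ for some $i$.

In a uniform tuple, each $v_i$ is uniform in $A$. A set therefore contains at most a $T\cdot\frac1{qT}$ fraction of $U$. The other bounds in (1) follow from the bounded degrees and label sets. If $\lambda$ satisfies all edges, the sets $(v,\lambda(v))$ cover every tuple, as we see by taking $i=z(\lambda(w))$.

For (3), let $P$ index $j=xq$ sets, and put $K=\ln(1/\varepsilon)$. We may assume $x\le K$, since otherwise $H(x)>1$. Whenever $P_{v_1w},\dots,P_{v_Tw}$ are pairwise disjoint, a uniform $z$ leaves the tuple uncovered with probability
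$$(1-1/T)^{\sum_i|P_{v_iw}|}\ge(1-1/T)^{\sum_i|P_{v_i}|}.$$
By Markov's inequality and Lemma 1, two given sets $P_{v_iw}$ and $P_{v_{i'}w}$ with $i\ne i'$ intersect with probability at most $K/t+2t\sqrt{K\delta}$, for any $t>0$. By Jensen's inequality, the uncovered fraction is therefore at least
$$(1-1/T)^{Tx}-T^2\big(K/t+2t\sqrt{K\delta}\big).$$
Choose $T$ large, then $t$ large, then $\delta$ small. The expression is then at least $e^{-x}-\varepsilon$ for all $x\in[0,K]$. ∎

The next lemma attaches a second Label Cover instance to the sets of $\mathcal S$.

**Lemma 3.** *For every constant integer $L_0\ge1$, one can compute from a formula, in polynomial time, a triple $(U,\mathcal S,q)$ as in Lemma 2, with the same $C$, and a Label Cover instance with $B=\mathcal S$ such that:*

1. *$|A|\le\varepsilon q$, the vertices of $B$ have degree $L\ge L_0$, and $L,|\Sigma_A|,|\Sigma_B|$ are bounded by a constant;*
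2. *if the formula is satisfiable, the value is $1$;*
3. *otherwise, for every $P$ with $|P|\le2\beta q$, at most $\varepsilon q$ sets $S$ have $\operatorname{agr}_P(S)>\varepsilon$.*

*Proof.* Let $K=\lceil C/\varepsilon\rceil$, and choose $\delta$ with $2\sqrt{2\beta K\delta}\le\varepsilon^2/C$. Take Label Cover with soundness $\delta$ and degrees $d_A,d_B$. Replace each vertex of $A$ by $L_0d_A$ clones and each vertex of $B$ by $L_0Kd_B$ clones. Join all clones of adjacent vertices, using the original map. The value is unchanged: we can copy labels in one direction and choose a random clone of each vertex in the other. Now $|B|=K|A|$ and $L\ge L_0$.

Take disjoint copies of this instance and of the coverage instance so that $|B|=|\mathcal S|$, and identify $B$ with $\mathcal S$. The parameters $q$ of the copies are added. This preserves the value and, by concavity of $H$, the properties in Lemma 2. We obtain $q/K\le|A|\le\varepsilon q$.

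In (3) we thus have $|P|\le2\beta K|A|$. Lemma 1 bounds the average agreement by $\varepsilon^2/C$. By Markov's inequality, at most $\varepsilon|\mathcal S|/C\le\varepsilon q$ sets have agreement above $\varepsilon$. ∎

*Proof of Theorem 1.* Apply Lemma 3, with $L_0$ chosen in Steps 3 and 4. Put $b=q+|A|$ and $b'=\lceil\beta b\rceil$. Since $1\le|A|\le\varepsilon q$,
$$b'\le\beta(1+2\varepsilon)q\le2\beta q.\tag{3}$$
Constants hidden in $O(\varepsilon)$ depend only on $\beta$.

**Step 1: the networks.** Create a vertex, called a *scout*, for each $(v,a)\in A\times\Sigma_A$. For each $S\in\mathcal S$, list its neighbors in $A$ as $v_1(S),\dots,v_L(S)$. For each $c\in\Sigma_B$, create
$$N=\lceil\gamma^{-kCL}\ln(1/\varepsilon)\rceil$$
*spiders* of type $(S,c)$. We call them spiders for $S$.

A spider has a *root* and several *legs*. A leg is a path $x_0x_1\dots x_{k-1}$ from the root $x_0$ to a *tip* $x_{k-1}$. Its interior vertices are private, its edges have probability $p$, and it carries an index $i\in\{1,\dots,L\}$. Each interior vertex is joined to each scout $(v_i(S),a)$ with $\sigma_{v_i(S),S}(a)=c$ by a new path of $k-1$ edges, called a *wire*. The interior vertices of these wires count as part of the spider.

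For each $y\in U$ and each index $i$, create a *block* $(y,i)$ of $M$ vertices, called *customers*. The two classes differ as follows.

- **Class I.** A spider for $S$ has one leg of each index $i$. Its tip is private and is adjacent to all customers in the blocks $(y,i)$ with $y\in S$. All edges outside the legs have probability $1$, and everyone accepts.
- **Class II.** Each block has one *hub*, adjacent to all its customers. A spider for $S$ has a leg of index $i$ for every $y\in S$ and every $i$, whose tip is the hub of $(y,i)$. All edges have probability $p$. Roots and scouts always accept, and all other users refuse.

Let $n_0$ be the number of vertices other than customers, which does not depend on $M$. Set $M=\lceil n_0R_0/(\varepsilon pR_k)\rceil$ and
$$W=R_kML|U|\ \text{ in Class I},\qquad W=pR_kML|U|\ \text{ in Class II}.$$
Both networks have polynomial size. Vertices other than customers contribute at most $\varepsilon W$.

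The lengths of the legs and wires give two facts about distances in the full graph $G$.

- **(G1)** A scout is at distance $k-1$ from the leg vertices wired to it, at least $k$ from all other leg vertices, and at least $k+1$ from customers. It therefore reaches no customer, and reveals leg edges only on legs wired to it.
- **(G2)** Every vertex within distance $k-1$ of a root belongs to its spider. Every path of at most $k-1$ edges from a root to a tip is a leg. A root therefore reaches customers only at distance exactly $k$, through its own live legs.

**Step 2: satisfiable formulas.** Let $\lambda$ satisfy all Label Cover edges, and invite the $|A|$ scouts $(v,\lambda(v))$. Call a spider of type $(S,\lambda(S))$ *good* if all its legs, and all its wires to the invited scouts, are live. This involves at most $kCL$ paths of length $k-1$. Thus these spiders are independently good, each with probability at least $\gamma^{kCL}$. Each $S$ has a good spider with probability at least $1-\varepsilon$.

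In a good spider, every interior leg vertex is exposed. Since $k\ge3$, every leg edge is incident with such a vertex. The policy can therefore recognize the good spiders.

For each of the $q$ sets covering $U$, invite the root of one good spider if there is one. For each block, with probability at least $1-\varepsilon$, a live leg of an invited root ends at a tip adjacent to that block. This event is independent of the edges incident with customers. Hence $\mathrm{OPT}(b)\ge(1-\varepsilon)W$ in both classes.

From now on the formula is unsatisfiable. Fix any policy with $b'$ invitations, and let $P$ be the random set of scouts invited during its whole run. Call $S$ *open* if $\operatorname{agr}_P(S)>\varepsilon$. By Lemma 3 and (3), the following holds in every run.

- **(O)** At most $\varepsilon q$ sets are open. If $S$ is not open, then in each spider for $S$, the legs wired to $P$ have at most $\varepsilon L$ distinct indices.

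**Step 3: unsatisfiable formulas, Class I.** Call an initiator *stray* if it is neither a root nor a scout. We first bound the effect of stray initiators.

Deleting the roots and scouts splits $G$ into $L$ *layers* with no edges between them. Layer $i$ contains the blocks $(y,i)$ and what remains of the legs of index $i$ and their wires. Within a layer, a path can pass from one leg to another only through a block. Each set has at most $C$ elements, and each element lies in at most $C$ sets. So there is a constant $\rho=\rho(C,k)$ with the following property: the paths of length at most $k$ within a layer that start at a given vertex together meet at most $\rho$ blocks, and meet spiders for at most $\rho$ sets. If the starting vertex is a stray initiator $u$ in layer $i$, we say that $u$ *spoils* $(S,i)$ for each of these sets $S$.

By (G1) and (G2), a path from $u$ to a customer through a root or scout has length greater than $k$. Thus $u$ reaches customers in at most $\rho$ blocks. A path from $u$ to a leg vertex through a scout has length at least $k$. A path of length at most $k-1$ that contains a root stays in that root's spider. Therefore every leg edge revealed by $u$ lies either in a spider containing $u$, or on a leg whose pair $(S,i)$ is spoiled.

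Take $L_0\ge\rho R_0/(\varepsilon R_k)$. Then at most $\rho b'\le\varepsilon Lb'$ pairs are spoiled. Customers reached by stray initiators contribute at most $b'\rho MR_0\le2\beta\varepsilon W$.

We turn to the roots. A spider is *touched* when one of its vertices is first invited. At most $b'$ spiders are touched. A leg of a touched spider is *fresh* if none of its edges had been observed before that invitation. Given the history before the invitation, each fresh leg is live with probability $\gamma$. Hence the total number $Z$ of fresh live legs satisfies $\mathbb EZ\le\gamma Lb'$. By (G1), (G2) and the discussion of stray initiators, a leg that is not fresh is wired to $P$ or has a spoiled pair.

Let $J_i$ be the number of sets $S$ such that some spider for $S$ has an invited root and a live leg of index $i$. Counting fresh legs, spoiled pairs, open sets and the remaining wired legs separately, we obtain from (O)
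$$\sum_iJ_i\le Z+\varepsilon Lb'+\varepsilon Lq+\varepsilon Lb'.$$
By (3), $\mathbb E\sum_iJ_i\le(\beta\gamma+O(\varepsilon))Lq$. Apply Lemma 2 in each layer, and then Jensen's inequality. The expected number of customers reached by roots is at most
$$M|U|\sum_i\mathbb E\,H(J_i/q)\le ML|U|\,H(\beta\gamma+O(\varepsilon)).$$
Each of them pays $R_k$ unless it is also reached by a stray initiator. The expected revenue is therefore at most $(1-e^{-\beta\gamma}+O(\varepsilon))W$.

**Step 4: unsatisfiable formulas, Class II.** Here only roots and scouts can be initiators. A hub is *hit* once the root of a live leg ending there has been invited. By (G1) and (G2), customers are reached only through hit hubs and at distance $k$. The edges from a hub to its customers remain unobserved until it is hit. The expected revenue from customers is therefore $pR_kM$ times the expected number of hit hubs.

When a root is invited, call one of its legs *new* if it is not wired to a previously invited scout and its hub has not yet been hit. No edge of a new leg has been observed. So, given the past, the new legs are independently live with probability $\gamma$.

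We can thus generate the process from a table of independent Bernoulli$(\gamma)$ variables $\xi(S,j,y,i)$. Consider the $j$-th invited root among the spiders for $S$. If its leg to the hub of $(y,i)$ is new, declare that leg live exactly when $\xi(S,j,y,i)=1$, and sample its edges conditionally on this outcome.

Every hit hub is first hit through a leg that is either wired to $P$ or new. By (O), the wired legs account for at most
$$(\varepsilon qL+\varepsilon Lb')\,|U|/q\le(1+2\beta)\varepsilon L|U|$$
hubs. The new legs account for at most $X(\mu)$ hubs, where $\mu_S$ is the number of invited roots of spiders for $S$, and
$$X(\mu)=\big|\{(y,i):\xi(S,j,y,i)=1\text{ for some }S\ni y\text{ and }j\le\mu_S\}\big|.$$

The vector $\mu$ depends on the table, so we bound $X(\mu)$ for all vectors at once. Fix a nonnegative integer vector $\mu$ with $\sum_S\mu_S\le b'$. Then $X(\mu)$ is a sum of $L|U|$ independent indicators. To compute its mean, take $\mu_S$ copies of each $S$ and retain each copy independently with probability $\gamma$. The mean is $L$ times the expected number of elements covered by the retained sets. Lemma 2 and Jensen's inequality give
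$$\mathbb EX(\mu)\le L|U|\,H(\gamma b'/q).$$
By Hoeffding's inequality, $X(\mu)$ exceeds this bound by more than $\varepsilon L|U|$ with probability at most $e^{-2\varepsilon^2L|U|}\le e^{-2\varepsilon^2Lq}$.

There are at most $2^{|\mathcal S|+b'}\le2^{(C+2\beta)q}$ vectors $\mu$. Choose $L_0$ with $2\varepsilon^2L_0\ge C+2\beta+\ln(1/\varepsilon)$. Then, with probability at least $1-\varepsilon$, no vector has such a deviation. The expected number of hit hubs is at most $(1-e^{-\beta\gamma}+O(\varepsilon))L|U|$. So the expected revenue is again at most $(1-e^{-\beta\gamma}+O(\varepsilon))W$.

**Step 5: conclusion.** Taking $\varepsilon$ small in terms of $\eta$ and $\beta$ proves the two bounds. Suppose a polynomial-time policy has ratio $\alpha+\eta$, where $\alpha=1-e^{-\beta\gamma}$. Apply the reduction with $\eta/4$ in place of $\eta$. The policy earns at least $(\alpha+\eta/2)W$ on satisfiable formulas and at most $(\alpha+\eta/4)W$ otherwise. Its revenue lies in $[0,nR_0]$, so polynomially many simulations distinguish these cases with high probability. ∎

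### B. Approximation Performance

In Example 1, an observation multiplies the gain from the leaves by $1/\gamma$. The next lemma shows that no gain can grow by more. The exponent is $k-1$ rather than $k$ because the last edge into an unreached user is never known to be live.

**Lemma 4.** *In a $p$-bounded instance, let the history $\psi'$ extend $\psi$, and let $u$ be uninvited in $\psi'$. Then $\Delta(u|\psi)\ge\gamma\,\Delta(u|\psi')$.*

*Proof.* By (1),
$$\Delta(u|\psi)=\theta_u\sum_{j=0}^k(R_j-R_{j+1})\sum_{v:\,d(I_\psi,v)>j}\Pr[d(u,v)\le j\mid\psi].$$
Every pair $(j,v)$ in the sum for $\psi'$ also occurs in the sum for $\psi$. For each such pair, it suffices to prove
$$\Pr[d(u,v)\le j\mid\psi]\ge\gamma\Pr[d(u,v)\le j\mid\psi'].\tag{4}$$
We may assume that $v\ne u$ and that the right side is positive. Call a path *available* if it has at most $k-1$ edges and none is observed dead in $\psi'$. Given $\psi$, an available path is live with probability at least $\gamma$.

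If $j\le k-1$, there is an available path from $u$ to $v$ of length at most $j$, and (4) follows.

If $j=k$, then $v$ is unreached in $\psi'$, so no edge at $v$ has been observed live. Let $X$ consist of the neighbors $x$ of $v$ such that $xv$ is unobserved in $\psi'$ and some available path $Q_x$ joins $u$ to $x$ while avoiding $v$. Let $\mathcal E$ be the event that $xv$ is live for some $x\in X$. Then
$$\Pr[d(u,v)\le k\mid\psi']\le\Pr[\mathcal E\mid\psi']=\Pr[\mathcal E\mid\psi].$$
Now condition on $\psi$ and on the states of the edges $xv$ with $x\in X$. On $\mathcal E$, choose one that is live. Its path $Q_x$ avoids $v$, so it is still live with probability at least $\gamma$. This proves (4). ∎

**Theorem 2.** *On every $p$-bounded instance with $k\ge1$, Adaptive-Invitation with $t$ invitations earns expected revenue at least*
$$(1-e^{-\gamma t/b})\,\mathrm{OPT}(b).$$
*With the sampled gains of Sec. IV-B, it loses at most a further $\eta\,\mathrm{OPT}(b)$.*

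*Proof.* We may assume $t\le n$, since inviting everyone is optimal. Let $g_s$ be the expected revenue after $s<t$ invitations, and let $\psi_s$ be the history at that time. Let $m_s$ be the maximum of $\Delta(u|\psi_s)$ over uninvited users.

After these $s$ invitations, simulate an optimal policy of budget $b$ from its beginning. If it requests a user who was already invited, supply the recorded feedback. By monotonicity of $f$, the combined policy earns at least $\mathrm{OPT}(b)$. By Lemma 4, each of its at most $b$ further invitations has conditional gain at most $m_s/\gamma$. Therefore
$$\mathrm{OPT}(b)\le g_s+\frac b\gamma\,\mathbb Em_s\le g_s+\frac b\gamma\,(g_{s+1}-g_s+\zeta),$$
where $\zeta=0$ for exact gains. Iterating gives
$$\mathrm{OPT}(b)-g_t\le(1-\gamma/b)^t\,\mathrm{OPT}(b)+t\zeta.$$
Together with (2), this proves both statements. ∎

Theorem 1 does not cover two hops. For Adaptive-Invitation itself, the following construction does.

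**Theorem 3.** *For every $k\ge2$, $p\in(0,1]$, revenue vector and $\eta>0$, there is a $p$-bounded instance on which Adaptive-Invitation, with exact gains and budget $b$, earns at most $(1-e^{-\gamma}+\eta)\mathrm{OPT}(b)$.*

*Proof.* Take integers $q\ge2$ and $N$, a rational $s\in(\gamma/q,1)$, and $b=q+1$. Create $q$ hubs, each adjacent to its own $M$ customers. For $0\le t<b$, give color $t$ to $s(1-s)^tM$ customers of each hub, and leave the rest uncolored. We choose $M$ so that these numbers are integers.

Give each hub $N$ roots, joined to it by private legs of $k-1$ edges of probability $p$. One scout is adjacent to all roots. For each color $t$, create a *decoy*, joined by a private path of $k-1$ edges to a new vertex adjacent to all customers of color $t$. All edges outside the legs have probability $1$. The scout, roots and decoys accept, and all other users refuse.

Suppose exactly the decoys $0,\dots,t-1$ have been invited. No leg edge has been observed, and each hub has $(1-s)^tM$ unreached customers. In units of $(1-s)^tMR_k$, the expected gains from customers are:

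- $qs$ for decoy $t$;
- at most $qs(1-s)$ for a later decoy;
- $\gamma<qs$ for a root;
- $0$ for the scout.

Gains from other vertices are bounded independently of $M$. For large $M$, the algorithm therefore invites the $b$ decoys in order. It earns $(1-(1-s)^b)qMR_k+O(1)$ as $M\to\infty$.

Another policy first invites the scout, which identifies all live legs. It then invites one root with a live leg at each hub that has one. This earns at least $(1-(1-\gamma)^N)qMR_k$. Let $M\to\infty$, then $N\to\infty$, then $s\downarrow\gamma/q$, and finally $q\to\infty$. The resulting upper bound on the ratio tends to $1-e^{-\gamma}$. ∎

**Remark 1.** Theorems 1 and 2 also give the cost of restoring the ratio $1-1/e$ on $p$-bounded instances, for fixed $k\ge3$ and rational $p<1$. Multiplying the budget by $p^{1-k}$ suffices, up to an arbitrarily small sampling loss. No smaller constant factor suffices for any polynomial-time policy unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For $k=3$ and $p=1/2$, the factor is $4$.

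## VI. Conclusion

On networks with edge probabilities at least $p$, the worst-case ratio of Adaptive-Invitation is exactly $1-\exp(-p^{k-1})$ for every $k\ge2$. For fixed $k\ge3$ and rational $p$, no polynomial-time policy has a larger constant ratio unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Two questions are not settled here: (1) the exact threshold for $k=2$, where a leg has no interior vertex and our reduction does not apply; and (2) the exact threshold when all users accept and, at the same time, all edges have the same probability.
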